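# Optimal reconstruction of an ideal chromatin chain from a sparse Hi-C contact network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-cell Hi-C lists pairs of loci that are close together in one nucleus. We ask how accurately such a list determines the three-dimensional conformation. The chromosome is modelled as an ideal chain, a reflected Brownian path of length $n$ in a spherical nucleus. Contacts are sampled at rate $\rho$ per unit length with capture radius $\sqrt\delta$. When $n,\rho\to\infty$ and $\delta\to0$, a polynomial-time algorithm locates a typical locus, up to one global orthogonal transformation, with squared error $O_P(1/\rho+\delta+1/n)$. This allows unknown bounded biases and compaction, and arbitrary short-range domain structure. For a homogeneous chain with $\rho=o(n)$, $n^2\delta\to\infty$ and $\rho\delta$ tending to a finite limit, we find the optimal limiting error exactly. It is a Gaussian mixture whose variance is the effective resistance of an explicit random tree, divided by $\rho$. It is attained in polynomial time, and no estimator of pairwise distances improves on it. If also $\rho\delta\to0$, then $N$ contacts give a limiting variance no larger than that obtained by interpolating the exact positions of $N$ random loci.

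## 1 Introduction

The way a chromosome folds decides which genes and regulatory elements can meet. Hi-C probes this folding by sequencing pairs of loci that were spatial neighbours (Lieberman-Aiden et al., 2009). Much statistical work on such data concerns summaries of the fold, notably topologically associating domains (TADs). The object behind these summaries is the conformation itself.

Single-cell Hi-C records contacts from one conformation (Nagano et al., 2013), and whole-genome structures are now computed from these data (Stevens et al., 2017). The data are very sparse. A locus takes part in at most one ligation, and most neighbouring pairs go unrecorded.

Many reconstruction algorithms are available, based on shortest paths (Lesne et al., 2014), likelihoods (Varoquaux et al., 2014) or polymer simulation. Theory is scarce. Dewar et al. (2024) study uniqueness for single cells through rigidity, and note that contact inequalities alone never fix a configuration exactly. Robinson and Thiel (2009) show that the complete set of recurrences determines a dynamical system topologically. Neither gives an error bound in terms of the number of sampled contacts, and we know of no earlier result that does so for a polymer.

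Latent position networks are the natural statistical framework. For independent positions, accurate reconstruction is known when degrees are large (Araya and De Castro, 2019; Dani et al., 2021; Huang et al., 2024, 2025). Partial recovery has been studied at bounded degree (Eldan et al., 2022). Closest to our model, Duchemin and De Castro (2022) let the positions follow a Markov chain on a sphere, with a fixed link function and at least logarithmic degrees. In our setting the link function shrinks to a point and every node has degree one. As an abstract graph the contact network is a perfect matching, and it reveals only its size. Wang et al. (2019) argued, for TAD detection, that Hi-C nodes are not exchangeable and that their linear order belongs in the model. We show that, for an ideal chain, this arrangement of the nodes makes the whole conformation recoverable.

Our contributions, all for an ideal chain in a spherical nucleus, are as follows. i) We give a polynomial-time estimator with an explicit error rate. It is consistent as the chain length and contact rate diverge and the capture radius vanishes, however slowly. ii) It needs no knowledge of bounded locus biases, bounded local compaction, or short-range TADs. iii) For homogeneous chains in the sparse regime of Assumption 2.4, we prove a lower bound on the entire limiting error distribution. iv) We attain that bound by a local post-processing step.

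Section 2 gives the model, the estimators and the theorems. Section 3 draws consequences for the design of experiments, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2 Methods

The estimator first recovers the conformation at the scale of the nucleus and then refines it one scale at a time. A post-processing step uses the remaining contacts to reach the optimal constant.

### 2.1 Model description

The nucleus is the closed unit ball $D\subset\mathbb R^3$, with uniform probability measure $\pi$. Let $B$ be stationary reflected Brownian motion in $D$, and let $p_t(x,y)$ be its transition density with respect to $\pi$. The chromosome is the interval $[0,n]$, with $n$ an odd integer for convenience. Locus $t$ sits at
$$X_t=B_{\theta(t)},\qquad \theta(t)=\int_0^t\sigma^2(s)\,ds,$$
where $\sigma$ describes local compaction. One unit of genomic length is thus roughly the amount of chain needed to cross the nucleus.

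Given $X$, the contacts form a Poisson process on $\{0\le s<t\le n\}$ with intensity
$$\frac{\rho}{n}\,b(s)\,b(t)\,\Theta(s,t)\,p_\delta(X_s,X_t).\tag{2.1}$$
Here $b$ is a locus bias and $\Theta$ a short-range enrichment. Away from the wall, $p_\delta$ is essentially a Gaussian kernel of width $\sqrt\delta$. The two loci of a contact are its *ends*, and each is the *mate* of the other. We observe only the list of contacts. The numbers $n,\rho,\delta$ are known, and $\sigma,b,\Theta$ are not.

**Remark 2.1.** If $\sigma=b=\Theta=1$, the mean contact frequency at genomic distance $g$ is of order $(\rho/n)\{1+(g+\delta)^{-3/2}\}$. Distance decay therefore arises from the chain. Nested TADs can be added by lowering $\sigma$ inside them, or by letting $\Theta(s,t)$ be a product of enrichment factors over the domains containing both loci.

Write $p_t(x,y)=\sum_i e^{-\lambda_it}\phi_i(x)\phi_i(y)$ with $\phi_i$ orthonormal in $L^2(\pi)$. For the ball, $0=\lambda_0<\lambda_1=\lambda_2=\lambda_3<\lambda_4$, and
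$$\phi(x):=(\phi_1,\phi_2,\phi_3)(x)=\chi(|x|)\,x/|x|.$$
The profile $\chi(r)$ is a multiple of the spherical Bessel function $j_1(\zeta r)$, where $\zeta\approx2.08$ is the first zero of $j_1'$. Since $\chi(r)\ge cr$ and $\chi'(r)\ge c(1-r)$, the map $\phi$ is injective, and is a diffeomorphism in the interior. Let $\psi$ be projection onto the ball $\phi(D)$ followed by $\phi^{-1}$. It commutes with orthogonal maps, and
$$(1-|x|)\,|\psi(y)-x|\le C|y-\phi(x)|.\tag{2.2}$$
It therefore suffices to estimate $u(t)=\phi(X_t)$.

### 2.2 Estimation

We may suppose that $\rho\le n$ and that $\rho\delta$ is bounded. Otherwise we first thin the contacts to rate $\min(\rho,n,1/\delta)$.

Fix a small $\varepsilon>0$, and let $\tau_*$ be the power of two with $1\le\varepsilon^2\rho\tau_*<2$. Put
$$j_0=2\lceil\log^2\rho\rceil,\quad M=j_0+\log_2(1/\tau_*),\quad \tau_j=\min(1,2^{j_0-j}),\quad \rho_j=\frac{\varepsilon\rho}{2(M-j+1)^2}.$$
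Assign each contact independently to sample $j\in\{0,\dots,M\}$ with probability $\rho_j/\rho$, or to a *reserve* with probability $1-\varepsilon$. Discard the rest.

Split the chromosome into the halves $H=[0,n')$ and $H'=[n'+1,n)$, where $n'=(n-1)/2$. Step $j$ produces a function $f_j$ with values in $\mathbb R^3$, defined on $H$ for even $j$ and on $H'$ for odd $j$. It is constant on dyadic bins of length $\tau_j$. The step uses only the contacts of sample $j$ that join the two halves.

1. *Initialization.* Let $\hat P$ be the matrix of counts between unit bins of $H$ and $H'$, with nonzero rows scaled to sum to one. Define $\|F\|_G=\max n'^{-1}\sum F(I,J)\langle x_I,y_J\rangle$, the maximum being over unit vectors of any dimension. Solve the convex program
$$\tilde P=\arg\min\Big\{\sum F(I,J)^4:\ \|F-\hat P\|_G\le\rho_0^{-1/4}\Big\}.$$
The coordinates of $f_0$ are the second, third and fourth left singular vectors of $\tilde P$, scaled to mean square one.

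2. *Transfer.* For $j=1,\dots,M$, let $f_j(I)$ be the average of $f_{j-1}$ over the mates of the ends in bin $I$. An empty bin copies the nearest nonempty one.

3. *Normalization.* Centre each of $f_{M-1}$ and $f_M$ on its half, and multiply it by the inverse square root of its covariance matrix. Call the resulting function $Y$, with $Y=0$ between the halves. The *pilot estimate* is $\tilde X_t=\psi(Y(t))$.

The norm $\|\cdot\|_G$ is the value of a semidefinite program, and a constant-factor approximation suffices in step 1. The running time is therefore polynomial. This step draws on the use of Grothendieck's inequality by Guédon and Vershynin (2016) and on the cut norm estimator of Borgs et al. (2021).

### 2.3 Theoretical guarantees

All parameters may vary with $n$.

**Assumption 2.2.** The deterministic functions $\sigma^2$ and $b$ take values in $[1/C_0,C_0]$ for a fixed $C_0$. The function $\Theta\ge0$ is bounded and equals one when $t-s\ge1$. Also $n\to\infty$, $\rho\to\infty$ and $\delta\to0$.

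**Theorem 2.3.** *Under Assumption 2.2, for every sufficiently small fixed $\varepsilon$ there is a random orthogonal matrix $Q$ such that*
$$\frac1n\int_0^n(1-|X_t|)^2\,|Q^\top\tilde X_t-X_t|^2\,dt=O_P\Big(\frac1\rho+\delta+\frac1n\Big).$$
*In particular, $|Q^\top\tilde X_t-X_t|^2$ obeys the same bound at a uniformly chosen locus $t$.*

The exact error will be found in the following regime.

**Assumption 2.4.** The chain is homogeneous, meaning $\sigma=b=\Theta=1$. Also $\rho\to\infty$, $\rho/n\to0$, $n^2\delta\to\infty$ and $\rho\delta\to a\in[0,\infty)$.

The expected number of contacts is then $N\sim\rho n/2$, so the regime is $n\ll N\ll n^2$. The condition $n^2\delta\to\infty$ says that most contacts are long-range.

Define a random tree as follows. The root is joined to two vertices of generation 1. Each vertex of generation $g\ge1$ is joined directly to one vertex of generation $g+1$. It is also joined by a link of resistance $a$ to a mate, and the mate is joined to two more vertices of generation $g+1$. All edges other than links have independent standard exponential resistances. Let $R_\ell$ be the effective resistance between the root and generation $\ell$, and let $R=\lim_\ell R_\ell$. This increasing limit has finite mean by Corollary 3.2. Let $R'$ be an independent copy of $R$, and $Z$ an independent standard normal variable.

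**Theorem 2.5.** *Under Assumption 2.4, let $s,t$ be independent uniform loci. For every estimator $\hat d(s,t)$ and every $x>0$,*
$$\limsup_n\ \mathbb P\Big(\sqrt\rho\,\big|\hat d(s,t)-|X_s-X_t|\big|\le x\Big)\le\mathbb P\big(\sqrt{R+R'}\,|Z|\le x\big).$$

Three comments are in order.

1. The orthogonal matrix in Theorem 2.3 cannot be identified. This is why the lower bound is stated for distances.
2. The rate in Theorem 2.3 has no logarithmic factor, and it is optimal in the range of Assumption 2.4.
3. Resistances describe the fluctuations of phantom polymer networks in physics (James, 1947; Deam and Edwards, 1976; Castillo et al., 1994). The new points are that they give the exact statistical error in the confined model (2.1), and that this error can be reached without knowing any position.

### 2.4 Post-processing

To refine the estimate at $t$, explore the reserve contacts. Move from $t$ in both directions along the chromosome to the first end on each side. These two ends form generation 1. From an end of generation $g$, continue in the same direction to the next end. Also jump to its mate and move from there in both directions. This gives three ends of generation $g+1$. The intervals traversed are called *segments*. Stop after $\ell+k$ generations. If the exploration leaves $[0,n]$ or is not a tree, keep the pilot estimate.

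Give each segment a resistance equal to its length, and each jump the resistance $\delta$. Send a unit current from $t$ to generation $\ell$, held at zero voltage, and let $h_v$ be the current leaving at $v$. Let $S_v$ be the union of the $3^k$ last-generation segments descending from $v$. Set
$$\mu_t=\sum_v h_v\,\mathrm{Unif}(S_v),\qquad \hat X_t=\psi\Big(\int Y\,d\mu_t\Big).$$
Following a rough global estimate with an optimal computation on a local tree is the strategy of Mossel et al. (2016) for block models.

**Theorem 2.6.** *Under Assumption 2.4 there are sequences $\varepsilon\to0$ and $\ell,k\to\infty$, depending only on the sequence $(n,\rho,\delta)$ and satisfying $3^{\ell+k}\le n$, for which the following holds. For a random orthogonal $Q$ and independent uniform loci $s,t$,*
$$\sqrt\rho\,(Q^\top\hat X_t-X_t)\Rightarrow\sqrt R\,Z_3,\qquad \sqrt\rho\,\big(|\hat X_s-\hat X_t|-|X_s-X_t|\big)\Rightarrow\sqrt{R+R'}\,Z,$$
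*where $Z_3$ is standard normal in $\mathbb R^3$ and independent of $R$. Thus the bound of Theorem 2.5 is attained in polynomial time, for all $x$ at once.*

## 3 Results

We give two consequences of the theorems.

### 3.1 How many contacts are needed

**Corollary 3.1.** *For a homogeneous chain with $\delta\to0$ and $n^2\delta\to\infty$, the distance between two uniform loci can be estimated consistently if and only if $\rho\to\infty$.*

*Proof.* Sufficiency is Theorem 2.3. Suppose that $\rho$ is bounded along a subsequence while the error $e_n$ of some estimator tends to zero in probability. Choose $\rho'\to\infty$ so slowly that $\rho'/n\to0$, $\rho'\delta\to0$ and $\sqrt{\rho'}e_n\to0$ in probability. Thinning data of rate $\rho'$ to rate $\rho$ then gives an estimator that contradicts Theorem 2.5. ∎

When $\rho=o(n)$, two given distant regions of unit length share no contact with probability tending to one. Their spatial relation is recovered nonetheless. In this model, that gives access to the interactions between domains that Wang et al. (2019) raised as future work.

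### 3.2 Comparison with direct imaging

**Corollary 3.2.** $\ \tfrac13\le\mathbb ER\le\tfrac23+\tfrac49a$.

*Proof.* Let $E_1,E_2$ be the resistances at the root. The ratio $w=E_1/(E_1+E_2)$ is uniform and independent of $E_1+E_2$. Hence $R_1=(E_1+E_2)w(1-w)$ has mean $1/3$, which gives the lower bound.

For the upper bound, send flows $1-w$ and $w$ through these two edges, and split equally in all later generations. A unit flow split in this way has mean energy
$$\sum_{g\ge0}3^{-g}\big(\tfrac13+\tfrac49a\big)=\tfrac12+\tfrac23a.$$
Since $\mathbb E\{w^2+(1-w)^2\}=2/3$, Thomson's principle (Lyons and Peres, 2016, Chapter 2) gives the claim. ∎

Suppose a microscope measured exact positions at Poisson loci of rate $\lambda$. Linear interpolation would have the Brownian bridge variance $R_1/\lambda$ per coordinate, with mean $1/(3\lambda)$. Take $\lambda=\rho/2$ and $\lambda=\rho$. Under Assumption 2.4 with $a=0$, the limiting variance from $N$ contacts then lies between those from $N$ and from $2N$ exactly located loci.

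## 4 Discussion

For an ideal chain, a random matching on the loci and their arrangement along the chromosome together determine the conformation to vanishing error. For homogeneous chains with sparse data, the error left in an optimal reconstruction is local and is given by an electrical network.

The model is idealized. It has one chain, a nucleus of known shape and no false contacts. Mammalian chromatin is more territorial than a Brownian chain, and our proofs do not cover that case. The tuning in Theorem 2.6 is asymptotic, and we report no numerical experiments. We do not know whether the term $1/n$ in Theorem 2.3 is necessary, so the optimal error remains open when $\rho$ exceeds $n$. It is also open when $\rho\delta\to\infty$, and when $n^2\delta$ stays bounded.

## Appendix A: Proofs

Constants $c,C$ depend only on $C_0$, the bound on $\rho\delta$, and any moment order in use. We use the standard heat kernel and Weyl estimates for the ball (Li and Yau, 1986; Davies, 1989):
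$$\begin{gathered}p_t(x,y)\le Ct^{-3/2}e^{-c|x-y|^2/t}\quad(t\le C_0),\qquad\lambda_i\asymp i^{2/3},\\ p_t\ge c,\quad |p_t-1|\le Ce^{-\lambda_1t}\quad(t\ge1/C_0).\end{gathered}\tag{A.1}$$
By Kolmogorov's criterion, the $0.45$-Hölder constant of $X$ on a unit interval has all moments. The spectral gap makes correlations decay exponentially along the chain. So if $Z_V$ depends only on the path in the unit bin $V$, then
$$\mathbb E\Big|\sum_V(Z_V-\mathbb EZ_V)\Big|^2\le C\sum_V\mathbb E|Z_V|^2.\tag{A.2}$$

In Sections A.1–A.3 we treat the paths on $H$ and $H'$ as independent. By (A.1) their true joint law has bounded density with respect to this one, so statements in probability carry over. In those sections $\varepsilon$ is small and fixed. The constants in $O_P$ do not depend on $\varepsilon$, although the $n$ beyond which they apply may.

### A.1 One transfer step

For a bin $I$, let $w_I$ be its share of $\int b$ over its half. Let $\nu_I$ be the law of $X_t$ when $t\in I$ is drawn with density proportional to $b$. For $I$ and $J$ in opposite halves, put
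$$\kappa(I,J)=\iint p_\delta\,d\nu_I\,d\nu_J,\qquad m_I=\sum_Jw_J\kappa(I,J),\qquad P(I,J)=\frac{w_J\kappa(I,J)}{m_I}.$$
Given $X$, a sample of rate $\rho'$ has a Poisson number of contacts from $I$ to the other half, with mean of order $\rho'|I|m_I$. Their mates fall in bins independently according to $P(I,\cdot)$.

We write $P$ for this operator in either direction and at any bin lengths. By Jensen's inequality it is a contraction for the norm $\|f\|_m^2=\sum_Iw_Im_I|f(I)|^2$. The plain norm $\|f\|$ is the root mean square over loci.

**Lemma A.1.** *If $|I|=\tau\le1$ and $V$ is a unit bin in the other half, then $\mathbb E\kappa(I,V)^p\le C\tau^{-3(p-1)/5}$ for each integer $p\ge1$. With probability tending to one, the following event $\mathcal G$ holds: for all bins with lengths in $[1/n,1]$,*
$$c\le m_I\le C,\qquad P(I,J)\le Cn^{-0.3}.$$

*Proof.* We use Kac's moment formula, as is usual for intersection local times (Chen, 2010). Let $G_t=\int_0^tp_s\,ds$. The $p$-th moment measure of the occupation measure of $B$ on $[0,t]$ has density at most $t\sum\prod_{i=2}^pG_t(x_{i-1},x_i)$, where the sum is over orderings of the points. By (A.1), uniformly in $x$ and $t\le C_0$,
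$$\|G_t(x,\cdot)\|_{5/3}\le Ct^{2/5},\qquad \|G_{C_0}(x,\cdot)\|_{5/2}\le C.$$
The measure $\nu_I$ is at most $C/\tau$ times an occupation measure of duration $C_0\tau$. The kernel $p_\delta^{\otimes p}$ is a contraction on $L^{5/2}$. Hölder's inequality therefore bounds the moment by $C\tau^{-p}\cdot\tau\cdot\tau^{2(p-1)/5}$, as claimed.

Take $I\subset H$ and put $Z_V=\min\{\kappa(I,V),n^{0.7}\}$. Given the path on $H$, the mean of $\kappa(I,V)$ is one. Apply Markov's inequality with $p$ large to all $O(n^3)$ pairs $(I,V)$. With probability tending to one, every $Z_V$ equals $\kappa(I,V)$ and has conditional mean in $[1/2,1]$.

Conditioning also on the path in $H'$ up to one unit before $V$ keeps this mean in $[c,C]$, by (A.1). Apply the Chernoff bound for adapted variables in $[0,n^{0.7}]$ to the even and the odd bins separately. It gives $\sum_VZ_V\asymp n$, except with probability $Ce^{-cn^{0.3}}$. Since $w_V\asymp1/n$, this bounds $m_I$. Finally, $w_J\kappa(I,J)\le w_V\kappa(I,V)$ for $J\subset V$. ∎

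On $\mathcal G$, the two norms are comparable for functions constant on bins. Define $U^i(I)=\int\phi_i\,d\nu_I$ and $U=(U^1,U^2,U^3)$. Let $q_I(\lambda)$ be the $b$-weighted average of $e^{-\lambda|\theta(s)-\theta(t)|}$ over $s,t\in I$. Then
$$\kappa(I,J)=\sum_ie^{-\delta\lambda_i}U^i(I)U^i(J),\qquad\mathbb E\,U^i(I)U^l(I)=q_I(\lambda_i)\mathbf 1\{i=l\}.\tag{A.3}$$
With $I^+$ denoting the next bin in the same half, put
$$\Delta(f)=\sum_{I,J}w_Iw_J\kappa(I,J)|f(J)-Pf(I)|^2+\sum_Iw_I|Pf(I^+)-Pf(I)|^2.$$
Then $\sqrt\Delta$ is a seminorm vanishing on constants, and $\Delta(f)\le C\|f\|_m^2$ on $\mathcal G$.

The next lemma says that $U$ is nearly an eigenfunction at every scale, whatever $b$ and $\sigma$ are. Its errors are summable over scales.

**Lemma A.2.** *Let the bins $I$ have length $\tau\ge\tau_*$, and the bins $J$ length $\min(2\tau,1)$. Put $\gamma=e^{-\delta\lambda_1}\sum_Jw_Jq_J(\lambda_1)$. Then $c\le\gamma\le1$, $1-\gamma\le C\tau$, and*
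$$\mathbb E\mathbf 1_{\mathcal G}\|PU-\gamma U\|_m^2\le C\tau^{0.1}/n,\qquad\mathbb E\mathbf 1_{\mathcal G}\Delta(U)\le C\tau.$$

*Proof.* The bounds on $\gamma$ follow from $\delta\le C\tau$. Write $m_I(PU-\gamma U)(I)=\sum_VZ_V$, where
$$Z_V=\sum_{J\subset V}w_J\kappa(I,J)\{U(J)-\gamma U(I)\}.$$
By (A.3), this sum has mean zero given the half containing $I$.

Let $L$ be one plus the Hölder constants of $X$ on $V$ and on $I$. For $x$ in the support of $\nu_I$ and $y$ in that of $\nu_J$,
$$|U(J)-\gamma U(I)|\le C(L\tau^{0.45}+|x-y|).$$
Also $|x-y|p_\delta(x,y)\le\delta^{0.45}p_\delta(x,y)+C\delta$ by (A.1). Hence $|Z_V|\le Cn^{-1}\tau^{0.45}L\{\kappa(I,V)+1\}$. Hölder's inequality and Lemma A.1 with $p=3$ give $\mathbb E|Z_V|^2\le Cn^{-2}\tau^{0.9-0.8}$. The first estimate now follows from (A.2), applied conditionally.

For the second, reweight the two paths by $p_\delta(X_s,X_t)$ for fixed $s\in I$ and $t\in J$. Each path keeps its law, and $(X_s,X_t)$ has the law of $(B_0,B_\delta)$. Thus $\mathbb E\kappa(I,J)|U(J)-U(I)|^2\le C\tau$. This bounds the first sum in $\Delta(U)$, since $PU(I)$ minimizes the weighted squares. By Jensen's inequality it also bounds $\mathbb E\|PU-U\|_m^2$. Together with $\mathbb E|U(I^+)-U(I)|^2\le C\tau$, this controls the second sum. ∎

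**Lemma A.3.** *Fix $X\in\mathcal G$ and $f$. Apply a transfer step to $f$, with a fresh sample of rate $\rho'$ and target bins of length $\tau$, where $A=\rho'\tau\ge1$. The output is $Pf+\xi+\eta$, where the $\xi(I)$ are independent and centred, and*
$$\mathbb E\|\xi\|_m^2\le\frac{C\Delta(f)}A,\qquad\mathbb E\|\eta\|_m^2\le Ce^{-cA}\Delta(f),\qquad\mathbb E\|P\xi\|_m^2\le Cn^{-0.3}\,\mathbb E\|\xi\|_m^2.$$

If all bins are empty, we define the output to be $Pf$. Over all steps this convention matters with probability $o(1)$.

*Proof.* Let $\xi(I)$ be the sample average minus $Pf(I)$ on nonempty bins, and zero on empty bins. The count $N_I$ is Poisson with mean at least $cA$, so $\mathbb E[\mathbf 1\{N_I\ge1\}/N_I]\le C/A$. This gives the first bound.

If $I$ copies a bin $I'$ lying $g$ bins away, then $\eta(I)=\xi(I')+Pf(I')-Pf(I)$. This requires $g$ specified bins other than $I'$ to be empty. That event has probability at most $e^{-cAg}$ and is independent of $\xi(I')$. So $\mathbb E\|\eta\|_m^2\le C\sum_{g\ge1}e^{-cAg}g^2\Delta(f)$.

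Finally, $\mathbb E|P\xi(I)|^2=\sum_JP(I,J)^2\,\mathbb E|\xi(J)|^2$. Bound one factor $P(I,J)$ by $Cn^{-0.3}$ and sum over $I$ with weights $w_Im_I$. ∎

### A.2 The unit scale

Write $\xi_j,\eta_j$ for the terms of Lemma A.3 at step $j$. For large $n$, all $\rho_j\ge\rho^{0.9}$.

**Lemma A.4.** *There are a scalar $\omega\in[c,1]$ and a random matrix $\Gamma$, with $\Gamma$ and $\Gamma^{-1}$ of order $O_P(1)$, such that the following holds. After a translation and multiplication by $\omega^{-j_0}\Gamma^{-1}$,*
$$f_{j_0}=U+\xi_{j_0}+r_{j_0},$$
*where $\|r_{j_0}\|_m=O_P(n^{-1/2}+\rho^{-0.55})$, and both $\|\xi_{j_0}\|_m$ and $n^{0.15}\|P\xi_{j_0}\|_m$ are $O_P(\rho^{-0.45})$.*

*Proof.* All bins here have unit length, and we work on $\mathcal G$.

*The spectrum of $P$.* We have $q_I(\lambda)\le C/\lambda$. So the terms with $i>K$ in (A.3) have total mean square at most $C\sum_{i>K}\lambda_i^{-2}$, which vanishes as $K\to\infty$. By (A.2), $\mathbb E(m_I-1)^2\le C/n$. Since $\mathbb E\kappa^4\le C$, replacing $m_I$ by one changes $P$ by $o_P(1)$ in Hilbert–Schmidt norm.

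For deterministic weights $\alpha_I\asymp1/n$ and fixed $i,l$, (A.2) and (A.3) give
$$\sum_I\alpha_IU^i(I)U^l(I)=\mathbf 1\{i=l\}\sum_I\alpha_Iq_I(\lambda_i)+O_P(n^{-1/2}).$$
Thus (A.3) is asymptotically a singular value decomposition of $P$, with left singular functions $U^i$. The right singular functions are $n'w_JU^i(J)$ for the norm $\|\cdot\|$, and $U^i(J)$ for the norm $\|\cdot\|_m$. For fixed $\lambda<\lambda'$, the ratio $q_I(\lambda')/q_I(\lambda)$ is bounded away from one uniformly in $I$. In both norms, therefore, singular values two to four are asymptotically equal and are separated from the others by a constant.

*Initialization.* The fraction of rows with fewer than $c\rho_0$ contacts is $O_P(1/\rho_0)$. On the other rows, apply Hoeffding's inequality given the counts, with a union bound over the $4^{n'}$ pairs of sign vectors. This gives $\|\hat P-P\|_{\infty\to1}=O_P(\rho_0^{-1/2})$, where operator norms refer to uniform probability measures on bins.

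Grothendieck's inequality gives $\|\cdot\|_{\infty\to1}\le\|\cdot\|_G\le2\|\cdot\|_{\infty\to1}$. So $P$ is feasible with probability tending to one, and then $\|\tilde P-P\|_{\infty\to1}\le2\rho_0^{-1/4}$. The kernel $n'P$ has $L^4$ norm $O_P(1)$ by Lemma A.1, and hence so does $n'\tilde P$. It follows that $\|\tilde P-P\|_{4/3\to4}=O_P(1)$. By Riesz–Thorin interpolation,
$$\|\tilde P-P\|_{2\to2}\le C\|\tilde P-P\|_{\infty\to1}^{1/3}\,\|\tilde P-P\|_{4/3\to4}^{2/3}=o_P(1).$$
The Davis–Kahan theorem now gives $f_0=\Gamma_0U+o_P(1)$ in norm, with $\Gamma_0$ and its inverse of order $O_P(1)$.

*Noiseless iteration.* For $\|\cdot\|_m$, the transfers in the two directions are adjoint, so their composition $P^2$ is self-adjoint. Let $\omega^2$ be the product of the two constants $\gamma$ from Lemma A.2. The eigenvalues of $P^2$ are $1$, three values $\omega^2+o_P(1)$, and others at most $(1-c)\omega^2+o_P(1)$.

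Lemma A.2 gives $P^2U=\omega^2U+O_P(n^{-1/2})$. Hence the coordinates of $U$ lie within $O_P(n^{-1/2})$ of the three-dimensional eigenspace, and its eigenvalues are $\omega^2+O_P(n^{-1/2})$. Since $j_0=o(\sqrt n)$,
$$P^{j_0}f_0=\text{constant}+\omega^{j_0}\{\Gamma U+O_P(n^{-1/2}+e^{-cj_0})\},\qquad\Gamma=\Gamma_0+o_P(1).$$

*Noise.* Condition on $X$ and $f_0$, and take root mean square norms modulo constants. The norm of $P$ is then $\omega+O_P(n^{-1/2})$. By Lemma A.3, each step multiplies the norm of $f_j$ by at most this number plus $C\rho^{-0.45}$. So the norm of $f_j$ is $O_P(\omega^j)$, uniformly for $j\le j_0$.

The same lemma bounds $\xi_j$ by $O_P(\omega^j\rho^{-0.45})$, and $P\xi_j$ by $n^{-0.15}$ times that. As $\rho\le n$, both $P\xi_j$ and $\eta_j$ are $O_P(\omega^j\rho^{-0.6})$. Therefore
$$f_{j_0}-P^{j_0}f_0-\xi_{j_0}=\sum_{j<j_0}P^{j_0-j}\xi_j+\sum_{j\le j_0}P^{j_0-j}\eta_j$$
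is $O_P(j_0\omega^{j_0}\rho^{-0.6})$ modulo constants. Combining the last two displays proves the lemma. ∎

### A.3 Proof of Theorem 2.3

Let $\mathcal F$ be generated by $X$ and samples $0,\dots,j_0$. In the next statement, $U$ is taken on the final bins of each half. Between the halves, set $U=u$ and $\xi=0$.

**Lemma A.5.** *There is an $\mathcal F$-measurable orthogonal $Q$ such that $Q^\top Y=U+\xi+r$, where*
$$\|r\|=O_P(n^{-1/2}+\varepsilon\rho^{-1/2}),\qquad\mathbb E[\|\xi\|^2\mid\mathcal F]=O_P(\tau_*).$$
*The function $\xi$ is constant on bins, and its values on distinct bins are orthogonal given $\mathcal F$.*

*Proof.* Transfers commute with affine maps of $\mathbb R^3$, so we may use the coordinates of Lemma A.4. Let $\gamma_j$ be the constant of Lemma A.2 at step $j$, and let $c_j=\gamma_{j_0+1}\cdots\gamma_j$. Then $c_j\in[c,1]$. We have $f_j=c_jU+\xi_j+r_j$, where
$$r_j=Pr_{j-1}+P\xi_{j-1}+\eta_j+c_{j-1}(PU-\gamma_jU).$$

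Restrict to the $\mathcal F$-measurable event on which $\mathcal G$ holds and the bounds of Lemma A.4 hold with a constant $K\ge1$. Its probability is close to one for large $K$. Let $x_j$ and $y_j$ be the $L^2(\mathbb P)$ norms of $\|r_j\|_m$ and $\|\xi_j\|_m$ on this event. At $j_0$, use instead the upper bounds $x_{j_0}=K(n^{-1/2}+\rho^{-0.55})$ and $y_{j_0}=K\rho^{-0.45}$. Put $x=\max_jx_j$ and $A_j=\rho_j\tau_j$. Lemmas A.2 and A.3 give
$$\begin{aligned}y_j&\le CA_j^{-1/2}(\sqrt{\tau_j}+x+y_{j-1}),\\ x_j&\le x_{j-1}+Cn^{-0.15}y_{j-1}+Ce^{-cA_j}(\sqrt{\tau_j}+x+y_{j-1})+C\tau_j^{0.05}n^{-1/2}.\end{aligned}$$

The schedule ensures $A_j\ge c(M-j+1)/\varepsilon$ for $j>j_0$. For small $\varepsilon$, induction on the first inequality gives $y_j\le\sqrt{\tau_j}+x$. Substituting back gives $y_j\le C(\rho^{-0.45}+x)$. Summing the second inequality then yields
$$x\le x_{j_0}+CM(K\rho^{-0.6}+n^{-0.15}x)+Ce^{-c/\varepsilon}(\sqrt{\tau_*}+x)+Cn^{-1/2}.$$
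Since $M=O(\log^2\rho)$, the coefficient of $x$ on the right is below $1/2$ for large $n$. Hence $x\le CK\beta$, where $\beta=n^{-1/2}+\varepsilon\rho^{-1/2}$. It follows that $y_{M-1},y_M\le CK\sqrt{\tau_*}$.

It remains to normalize. For $j\in\{M-1,M\}$, let $\bar f$ and $\Sigma$ be the mean and covariance of $f_j/c_j$ over its half. By (A.2) and (A.3), $U$ has mean $O_P(n^{-1/2})$ and second moment matrix $I_3+O_P(\tau_*+n^{-1/2})$. By orthogonality, the averages of $\xi_j$ and $\xi_jU^\top$ are $O_P(n^{-1/2})$. Also $\|\xi_j\|^2=O_P(\tau_*)=o_P(\beta)$. So $\bar f=O_P(\beta)$ and $\Sigma=I_3+O_P(\beta)$. On each half,
$$Y=(\Gamma\Sigma\Gamma^\top)^{-1/2}\Gamma\,(f_j/c_j-\bar f)=Qf_j/c_j+O_P(\beta)$$
in norm, with the same $Q=(\Gamma\Gamma^\top)^{-1/2}\Gamma$. Take $\xi=\xi_j/c_j$. Orthogonality between the halves holds because $\xi_M$ is centred given all earlier samples. The middle interval contributes $O(n^{-1/2})$ to $\|r\|$. ∎

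Since $\mathbb E\|U-u\|^2\le C\tau_*$, Lemma A.5 gives $\|Q^\top Y-u\|^2=O_P(\tau_*)$. Applying (2.2), and accounting for the initial thinning, proves Theorem 2.3. ∎

### A.4 The local structure of the network

From now on Assumption 2.4 holds and we use the true law of $X$. Fix $g$, on which constants in this subsection may depend. Explore all the contacts for $g$ generations from two independent uniform loci.

The *skeleton* consists of the two roots, the ends found, and their mates. Let $\mathcal A$ be the union of the segments. A *strand* is either a maximal run of adjacent segments or the mate of a last-generation end. The skeleton is *separated* if its strands have length at most one and lie at least $\sqrt n$ from each other and from $0$ and $n$.

Define a reference law $\mathbb Q$ in three steps.

1. Draw the roots and mates uniformly, and the segment lengths as exponentials of rate $\rho$, all independently. Condition on separation, which has probability $1-o(1)$.
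2. Draw $X$ from its original law reweighted by $z^{-1}\prod p_\delta(X_s,X_{s'})$. The product is over the contacts in the skeleton, and $z$ is the normalizing constant.
3. Add Poisson contacts with intensity (2.1) on pairs having no end in $\mathcal A$.

By (A.1), the original law of $X$ on the unit neighbourhoods of the strands has density $1+o(1)$, uniformly, with respect to independent stationary paths. Since $p_\delta$ is a symmetric transition density, $z=1+o(1)$. Under $\mathbb Q$, the path on these neighbourhoods therefore has density $1+o(1)$ with respect to stationary reflected Brownian motion indexed by two independent trees. In these trees each contact is an edge of length $\delta$.

At tree distances $O(1/\rho)$ from the roots, this process misses the wall with probability $1-o(1)$. Up to $o(1)$ in total variation we may thus write, on each tree,
$$X_v=X_{\rm root}+W_v.\tag{A.4}$$
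Here $X_{\rm root}$ is uniform, and $W$ is an independent free Brownian motion indexed by the tree.

**Lemma A.6.** *The true joint law of the roots, $X$ and all the contacts is within $o(1)$ of $\mathbb Q$ in total variation.*

*Proof.* A separated skeleton occurs exactly when its contacts are present and no other contact has an end in $\mathcal A$. By the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), the density of the true law with respect to $\mathbb Q$ on such skeletons is $(1+o(1))e^{\rho|\mathcal A|-\Lambda}$. Here $\Lambda$ is the total intensity of pairs with an end in $\mathcal A$, so
$$\Lambda\le\rho\int_{\mathcal A}\frac1n\int_0^np_\delta(X_s,X_t)\,dt\,ds.$$
It suffices to show that the density is at least $1-o(1)$ in $\mathbb Q$-probability. Since $\rho|\mathcal A|$ is tight, this follows if, uniformly over skeletons and $s\in\mathcal A$,
$$\mathbb E_{\mathbb Q}\Big[\Big|\frac1n\int_0^np_\delta(X_s,X_t)\,dt-1\Big|\ \Big|\ \text{skeleton}\Big]\to0.\tag{A.5}$$

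First let $t$ be within one unit of a strand, at tree distance $d$ from $s$. Set $d=\infty$ if it belongs to the other tree. The mean of $p_\delta(X_s,X_t)$ is at most $C\{1+(\delta+d)^{-3/2}\}$. These $t$ contribute $O(1/(n\sqrt\delta))$.

The other $t$ form a bounded number of intervals. Given $X$ on the strands, the path on each interval has bounded density with respect to the stationary law, by (A.1). Under that law, for fixed $x$ and $T\le n$, the integral $\int_0^Tp_\delta(x,B_t)\,dt$ has mean $T$ and variance at most
$$2T\int_0^\infty\{p_{2\delta+v}(x,x)-1\}\,dv\le Cn\delta^{-1/2}.$$
These $t$ contribute $O((n\sqrt\delta)^{-1/2})$. As $n^2\delta\to\infty$, (A.5) follows. ∎

### A.5 Proof of Theorem 2.5

Apply Lemma A.6 with $g=\ell$ and roots $s,t$, and work under $\mathbb Q$. Reveal the skeleton, and reveal $X$ outside the interior of $\mathcal A$. The remaining contacts depend only on revealed positions. By the Markov property, the conditional law of $(X_s,X_t)$ then depends only on the skeleton and the positions $X_v$ in generation $\ell$. We may therefore take $\hat d$ to be a randomized function of these quantities, and use (A.4).

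Condition on the skeleton and consider the tree rooted at $t$. Let $h_v$ be its exit currents, and put $\bar W=\sum_vh_vW_v$. In each coordinate, $\mathrm{Cov}(W_v,W_{v'})$ is the resistance of the common part of the paths from the root. So $\mathrm{Cov}(W_v,\bar W)$ is the voltage drop from the root to $v$. For every $v$ this equals the effective resistance $\mathcal R$ of the tree. Hence $\bar W\sim N(0,\mathcal RI_3)$, and $\bar W$ is independent of all the differences $W_v-\bar W$.

The positions $X_v$ are functions of these differences and of $\bar X_t=X_t+\bar W$. Given $W$, the point $\bar X_t$ is uniform on a translate of $D$ by $o_P(1)$. Up to $o(1)$ in total variation, it is therefore uniform on $D$ and independent of $W$. So $X_t=\bar X_t-\bar W$, with $\bar W$ independent of everything available to the estimator.

The same holds independently at $s$, with resistance $\mathcal R'$. Linearizing the distance gives
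$$|X_s-X_t|=|\bar X_s-\bar X_t|+\sqrt{\mathcal R+\mathcal R'}\,Z+o_P(\rho^{-1/2}),$$
where $Z$ is independent of the estimator's information. Among intervals of a given length, the centred one has the largest Gaussian probability. Moreover, $\rho(\mathcal R+\mathcal R')$ converges in law to the sum of two independent copies of $R_\ell$. This proves the bound with $R_\ell$ in place of $R$. Let $\ell\to\infty$. ∎

### A.6 Proof of Theorem 2.6

We let $n\to\infty$, then $k\to\infty$, then $\varepsilon\to0$, and finally $\ell\to\infty$. Lemma A.6 applies to the reserve, which has rate $\rho'=(1-\varepsilon)\rho$. By Lemma A.5,
$$Q^\top\!\int Y\,d\mu_t-u(t)=\int\{u-u(t)\}\,d\mu_t+\int(U-u)\,d\mu_t+\int\xi\,d\mu_t+\int r\,d\mu_t.\tag{A.6}$$

Let $\mathcal E_t$ be the event that the exploration is a tree, that the gap between ends containing $t$ has length at most $K/\rho$, and that $|S_v|\ge3^k/(2\rho)$ for all $v$. By Lemma A.6 and the law of large numbers, its limiting probability is close to one for large $K$ and $k$. On $\mathcal E_t$, the density of $\mu_t$ is at most $2\rho3^{-k}$. Every final bin therefore has $\mu_t(I)\le4\tau_*\rho3^{-k}$.

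By reversing the exploration, a given gap is a last-generation segment for roots in at most $2\cdot3^{\ell+k-1}$ gaps. So for every function $F\ge0$, random or not,
$$\int_0^n\mathbf 1_{\mathcal E_t}\Big(\int F\,d\mu_t\Big)dt\le2K3^\ell\int_0^nF.\tag{A.7}$$

*The fourth term of (A.6).* By (A.7), Lemma A.5 and $\rho=o(n)$, it is $O_P(3^\ell\varepsilon\rho^{-1/2})$, uniformly in $k$. After multiplication by $\sqrt\rho$ it vanishes as $\varepsilon\to0$.

*The third term.* Given $\mathcal F$, the reserve is independent of $\xi$. The conditional second moment of this term is thus $\sum_I\mu_t(I)^2\,\mathbb E[|\xi(I)|^2\mid\mathcal F]$. By (A.7) this is
$$O_P(\tau_*\rho3^{-k}\cdot3^\ell\tau_*)=O_P(\varepsilon^{-4}3^{\ell-k}/\rho),$$
which is negligible as $k\to\infty$.

*The second term.* By (A.4), on the bins meeting the tree we have $u=u(t)+\nabla\phi(X_t)W+O_P(1/\rho)$. Given the skeleton, each bin contributes an integral of $W$ against a signed measure of total mass zero. These integrals are independent centred Gaussians, with variance at most $|I|\mu_t(I)^2$ per coordinate. The total variance is $O(\varepsilon^{-4}3^{-k}/\rho)$, which is again negligible.

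*The first term.* Up to $O_P(1/\rho)$, it equals $\nabla\phi(X_t)\int W\,d\mu_t$. Given the skeleton, $\int W\,d\mu_t$ is an isotropic Gaussian independent of $X_t$. Its variance per coordinate is the energy of the unit flow from $t$ to $\mu_t$. Multiply all resistances by $\rho'$. The energy becomes $\rho'\mathcal R+\sum_vh_v^2e_v$, where $\mathcal R$ is the effective resistance to generation $\ell$, and $e_v$ is the energy of the unit flow from $v$ to $\mathrm{Unif}(S_v)$. The first summand converges in law to $R_\ell$ as $n\to\infty$ and $\varepsilon\to0$.

Suppose $|S_v|\ge3^k/(2\rho)$. Then the flow through a segment $g$ generations below $v$ is at most $C3^{-k}$ times a sum of $3^{k-g}$ standard exponentials. That segment has mean energy at most $C9^{-g}$, and the same bound holds for links. There are $O(3^g)$ such edges. So $e_v$, restricted to this event, has mean at most $C$. It is also independent of $h$. Hence $\sum_vh_v^2e_v=O_P(\max_vh_v)$.

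The current along the path from the root to $v$ is at least $h_v$. On the limiting tree, therefore, $h_v^2$ is at most $R$ divided by the length of that path. The probability that some path to generation $\ell$ is shorter than $x$ is at most $2\cdot3^{\ell-1}x^\ell/\ell!$, which tends to zero. So $\max_vh_v\to0$ in probability, and the energy converges in law to $R$.

In the iterated limit, $\sqrt\rho$ times (A.6) thus converges in law to $\nabla\phi(X_t)\sqrt R\,Z_3$, jointly with $X_t$. The point $X_t$ is uniform, and $\psi$ is the smooth inverse of $\phi$ near every interior point. The delta method gives the first claim. Under $\mathbb Q$, the limits for two roots are independent of each other and of $(X_s,X_t)$. Linearizing the distance gives the second claim. A diagonal choice of slowly varying $\varepsilon,\ell,k$ replaces the iterated limit by a single one. ∎

## References

Araya, E. and De Castro, Y. (2019). Latent distance estimation for random geometric graphs. *NeurIPS* 32.

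Borgs, C., Chayes, J., Cohn, H. and Ganguly, S. (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. *Ann. Statist.* 49.

Castillo, H., Goldbart, P. and Zippelius, A. (1994). Distribution of localisation lengths in randomly crosslinked macromolecular networks. *Europhys. Lett.* 28.

Chen, X. (2010). *Random Walk Intersections*. American Mathematical Society.

Dani, V., Díaz, J., Hayes, T. and Moore, C. (2021). Reconstruction of random geometric graphs: breaking the Ω(r) distortion barrier. arXiv:2107.14323.

Davies, E. B. (1989). *Heat Kernels and Spectral Theory*. Cambridge University Press.

Deam, R. and Edwards, S. (1976). The theory of rubber elasticity. *Phil. Trans. R. Soc. A* 280.

Dewar, S., Grasegger, G., Kubjas, K., Mohammadi, F. and Nixon, A. (2024). Single-cell 3D genome reconstruction in the haploid setting using rigidity theory. arXiv:2407.10700.

Duchemin, Q. and De Castro, Y. (2022). Markov random geometric graph, MRGG: a growth model for temporal dynamic networks. *Electron. J. Stat.* 16.

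Eldan, R., Mikulincer, D. and Pieters, H. (2022). Community detection and percolation of information in a geometric setting. *Combin. Probab. Comput.* 31.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Huang, H., Jiradilok, P. and Mossel, E. (2024). Reconstructing the geometry of random geometric graphs. arXiv:2402.09591.

Huang, H., Jiradilok, P. and Mossel, E. (2025). Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.

James, H. (1947). Statistical properties of networks of flexible chains. *J. Chem. Phys.* 15.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lesne, A. et al. (2014). 3D genome reconstruction from chromosomal contacts. *Nat. Methods* 11.

Li, P. and Yau, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.

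Lieberman-Aiden, E. et al. (2009). Comprehensive mapping of long-range interactions reveals folding principles of the human genome. *Science* 326.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26.

Nagano, T. et al. (2013). Single-cell Hi-C reveals cell-to-cell variability in chromosome structure. *Nature* 502.

Robinson, G. and Thiel, M. (2009). Recurrences determine the dynamics. *Chaos* 19.

Stevens, T. et al. (2017). 3D structures of individual mammalian genomes studied by single-cell Hi-C. *Nature* 544.

Varoquaux, N., Ay, F., Noble, W. and Vert, J.-P. (2014). A statistical approach for inferring the 3D structure of the genome. *Bioinformatics* 30.

Wang, Y. X. R., Sarkar, P., Ursu, O., Kundaje, A. and Bickel, P. J. (2019). Network modelling of topological domains using Hi-C data. *Ann. Appl. Stat.* 13. arXiv:1707.09587.
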